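# The Price of Weak Optimality in Agnostic Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is weakly optimal if, on the region it accepts, it errs no more often than the best hypothesis in the class. Known strategies achieve this by agreeing with that hypothesis on every accepted point. We show that agreement can cost far more than necessary. Suppose the disagreement coefficient is bounded and the labels carry signal wherever good hypotheses disagree. Then the least rejection mass needed for weak optimality is, up to logarithms, the geometric mean of $1/m$ and the mass needed for agreement. This holds for each such distribution and requires no Bernstein condition. For smooth linear problems it gives a dichotomy: the optimal rate is $m^{-1/3}$ if the regression function vanishes on the best hyperplane, and $m^{-2/3}$ otherwise. The saving comes with a polynomial dependence on the confidence parameter, which we prove unavoidable.

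## 1 Introduction

Must a classifier imitate the best hypothesis in order to do as well as it? El-Yaniv and Wiener [1] call a selective classifier *weakly optimal* if its risk on the accepted region is at most that of the true risk minimizer $h^*$. Their strategy accepts a point only when its prediction there is known to equal that of $h^*$. Later work [2, 3] adopted this stronger property, *pointwise competitiveness*, as the goal. The cost of the original requirement seems never to have been determined.

There is room between the two notions. If two hypotheses have nearly equal risks, each is wrong on about half of the region where they disagree. A pointwise-competitive learner that cannot rank them must reject the whole region. A weakly optimal learner could pick one of them and reject just enough of its mistakes to put it ahead.

We turn this observation into a strategy and prove matching lower bounds. The table shows some of the resulting optimal rejection rates, for bounded disagreement coefficient and up to logarithms. Here $\eta(x)=\mathbb E[Y\mid X=x]$, and *bounded noise* means that $|\eta|$ is bounded away from zero. It does not mean that the class contains the Bayes classifier.

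| Problem | Pointwise competitive | Weakly optimal |
|---|---|---|
| Bounded noise, two distinct risk minimizers | constant | $m^{-1/2}$ |
| Bounded noise, exact Bernstein exponent $\beta<1$ | $m^{-\beta/(2-\beta)}$ | $m^{-1/(2-\beta)}$ |
| Smooth linear, $\eta\not\equiv0$ on the best hyperplane | $m^{-1/3}$ | $m^{-2/3}$ |
| Smooth linear, $\eta\equiv0$ on the best hyperplane | $m^{-1/3}$ | $m^{-1/3}$ |

The strategy locates mistakes with an auxiliary classifier, the *scout*, which is used only for rejection. Its coverage depends on the quality of the scout, and some such dependence is necessary. Its weak optimality holds for every scout and every distribution.

## 2 Selective classifiers and notation

Let $\mathcal H$ be a class of classifiers $h:\mathcal X\to\{\pm1\}$ with VC dimension $1\le d<\infty$. Let $S_m$ consist of $m\ge3$ i.i.d. examples from $P$. Write

$$\ell_h(x,y)=\mathbb I(h(x)\ne y),\qquad R(h)=\mathbb E\ell_h,\qquad \rho(h,h')=\Pr\{h(X)\ne h'(X)\}.$$

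As in [1], we assume that risk minimizers exist and that the sets we use are measurable. Fix a minimizer $h^*$ and put $e(h)=R(h)-R(h^*)$.

The closed $\rho$-ball in $\mathcal H$ is $\mathcal B(h,v)$. For $G\subseteq\mathcal H$, the set of points where two members of $G$ disagree is $DIS(G)$, and its probability is $\Delta G$. The *star number* $\mathfrak s\le\infty$ [6] is the supremum of those $k$ for which there are points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k$ with $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

A *selective classifier* is a pair $(h,g)$ with $h\in\mathcal H$ and $g:\mathcal X\to[0,1]$. As in [4], it predicts $h(x)$ with probability $g(x)$ and otherwise rejects. Remark 5.7 treats $\{0,1\}$-valued $g$. The *rejection mass* is $\mathbb E[1-g(X)]$. The *lead* of $(h,g)$ over $h'$ is

$$L(h,g;h')\triangleq\mathbb E\big[g\,(\ell_{h'}-\ell_h)\big]=\mathbb E\big[g\,\eta\,h\,\mathbb I(h\ne h')\big].$$

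When the coverage is positive, the condition $R(h,g)\le R(h^*,g)$ of [1] is the same as $L(h,g;h^*)\ge0$.

The *signal* in a set $A\subseteq\mathcal X$ is $\nu(A)\triangleq\mathbb E[|\eta|\,\mathbb I_A]$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

## 3 Two guarantees and their prices

A learner, possibly randomized, is *$\delta$-weakly optimal* if, for every distribution and each fixed risk minimizer $h^*$ of that distribution, $L(h,g;h^*)\ge0$ with probability at least $1-\delta$. It is *$\delta$-pointwise competitive* if the same holds with the stronger conclusion that $g=0$ almost everywhere on $\{h\ne h^*\}$. Throughout, $\delta\le1/8$.

Both guarantees range over all distributions, but we measure their cost on one distribution at a time. The *price of weak optimality*, $W_m(P)$, is the infimum of those $t$ for which some $\delta$-weakly optimal learner, run on $P$, has rejection mass at most $t$ with probability at least $1/2$. The *price of agreement*, $\Pi_m(P)$, is defined in the same way with pointwise-competitive learners.

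Both prices will be expressed through the *reach*

$$r(u)\triangleq\max\Big\{u,\ \sup\big\{\rho(h,h^*):e(h)\le\sqrt{u\,\rho(h,h^*)}\big\}\Big\}.$$

It measures how far from $h^*$ a hypothesis can lie while $1/u$ examples fail to show that it is worse. Under the $(\beta,B)$-Bernstein condition of [1], namely $\rho(h,h^*)\le B\,e(h)^\beta$, we have $r(u)\le(B^2u^\beta)^{1/(2-\beta)}$ for $u\le1$.

We call a problem *$(\theta,\Lambda)$-regular on* $\mathcal H_0\subseteq\mathcal H$, where $\theta,\Lambda\ge1$, if for all $h,h'\in\mathcal H_0$ and $v>0$,

$$\Delta\mathcal B(h,v)\le\theta v\qquad\text{and}\qquad\rho(h,h')\le\Lambda\,\nu\{h\ne h'\}.\tag{1}$$

The first inequality bounds Hanneke's disagreement coefficient [5] uniformly over $\mathcal H_0$. For $\varphi=\ell_h-\ell_{h'}$, the second reads $\mathbb E\varphi^2\le\Lambda\,\mathbb E\big|\mathbb E[\varphi\mid X]\big|$. Unlike a Bernstein condition, it allows distant hypotheses to be tied. It holds for every class when $|\eta|\ge1/\Lambda$.

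## 4 A learning strategy

Suppose we predict with a good hypothesis $h$. A rival at distance $v$ may be better by about $\sqrt{v/m}$. Rejecting a small fraction of the points where the scout contradicts $h$ cancels this advantage.

The difficulty lies with rivals so close to $h$ that the sample says nothing about them. We could reject every point where they differ from $h$. But this also removes points where $h$ is right, which exposes it to further rivals, and the process can cascade.

The strategy therefore prepares for two cases. If there are many well-separated good hypotheses, it picks one at random, and $h^*$ is unlikely to be close to the one picked. If there are few, the cascade is short and can be followed to its end.

Set

$$N=\lceil2/\delta\rceil,\qquad\gamma=C_0\,\frac{(d+\min\{N,\mathfrak s\})\ln(mN)}{m},$$

where $C_0$ is a sufficiently large universal constant. Take disjoint subsamples $S^0,S^1,S^2$ of size $\lfloor m/3\rfloor$. The scout $f:\mathcal X\to\{\pm1\}$ is learned from $S^0$ by any method.

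**Rivals.** Let $\hat R$ and $\hat\rho$ be the empirical versions of $R$ and $\rho$ on $S^1$. Define

$$V=\big\{h\in\mathcal H:\hat R(h)-\hat R(h')\le\sqrt{\gamma\hat\rho(h,h')}+\gamma\ \text{ for all }h'\in\mathcal H\big\}.$$

Let $h_1$ be an empirical risk minimizer. Choose $h_2,\dots,h_N\in V$ in turn, each maximizing the $\hat\rho$-distance to the set of its predecessors. Repetitions are allowed. Put $a=\max_{h\in V}\min_i\hat\rho(h,h_i)$. By construction, $\hat\rho(h_i,h_j)\ge a$ for $i\ne j$.

**Selection functions.** In analogy with the disbelief index of [1], let

$$D_i(x)=\gamma+\min\{\hat\rho(h,h_i):h\in V,\ h(x)\ne h_i(x)\},$$

with $\min\emptyset=\infty$. For $t\in\{2^j/m:0\le j\le\lceil\log_2m\rceil\}$ and $J\subseteq\{1,\dots,N\}$, define

$$g_{i,t}=1-\min\{1,t/D_i\}\,\mathbb I(f\ne h_i),\qquad K_J=\bigcup_{i\le N}\{D_i\le a+\gamma\}\ \cup\ \bigcup_{j\in J}\{h_j\ne h_1\}.$$

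**Menus.** A *menu* is a list of $N$ selective classifiers of one of three types:

- Type 0: $N$ copies of $(h_1,\mathbb I_{\mathcal X\setminus DIS(V)})$.
- Type I: $(h_1,g_{1,t}),\dots,(h_N,g_{N,t})$, for some $t$.
- Type II: $N$ copies of $(h_1,\,g_{1,t}\,\mathbb I_{\mathcal X\setminus K_J})$, for some $t$ and $J$.

**Certification.** Give each example in $S^2$ an independent uniform mark $U\in[0,1)$, and let $\hat{\mathbb E}$ denote the average over $S^2$. We say that $(h,g)$ *holds off* $h'$ if either $g$ vanishes on $\{h\ne h'\}$ or

$$\hat{\mathbb E}\varphi\ge\sqrt{\gamma\hat{\mathbb E}\varphi^2}+\gamma,\qquad\text{where }\varphi=\mathbb I(U<g(X))\,(\ell_{h'}-\ell_h).\tag{2}$$

A menu is *admissible* if each $h'\in V$ is held off by at least $N-1$ of its entries. The Type 0 menu is always admissible.

---

**Strategy 1** Weakly optimal selection with a scout

**Input:** $S_m,\ \delta,\ \mathcal H$, and a rule for learning the scout
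**Output:** a selective classifier $(h,g)$

1. Learn $f$ from $S^0$.
2. Construct $V$, the hypotheses $h_1,\dots,h_N$, and the menus from $S^1$.
3. Among admissible menus, choose one that minimizes the largest value of $\hat{\mathbb E}\,\mathbb I(U\ge g(X))$ over its entries.
4. Output a uniformly random entry of that menu.

---

## 5 Analysis

We use the relative deviation inequalities of Vapnik and Chervonenkis. The following form results from applying them to the sets $\{\varphi=1\}$ and $\{\varphi=-1\}$.

**Theorem 5.1** (see [7, Lemma 1] and [9]). *Let $\mathcal F$ be a class of $\{-1,0,1\}$-valued functions with at most $G$ restrictions to any $2n$ points, and let $\gamma\ge C\ln(2G/\delta')/n$. With probability at least $1-\delta'$ over $n$ i.i.d. examples, every $\varphi\in\mathcal F$ satisfies*

$$|\hat{\mathbb E}\varphi-\mathbb E\varphi|\le\sqrt{\gamma\hat{\mathbb E}\varphi^2}+\gamma,\qquad\mathbb E\varphi^2\le2\hat{\mathbb E}\varphi^2+\gamma,\qquad\hat{\mathbb E}\varphi^2\le2\mathbb E\varphi^2+\gamma.$$

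We apply this twice with $\delta'=\delta/8$. On $S^1$ we use the functions $\ell_h-\ell_{h'}$. On $S^2$, conditionally on $S^0$ and $S^1$, we use the functions in (2) and the rejection indicators, for all menu entries and all $h'\in\mathcal H$.

To count the entries, represent a union $\bigcup_{j\in J}\{h_j\ne h_1\}$ with $J$ minimal. Each of its sets then contains a point lying in none of the others, so $|J|\le\mathfrak s$. Hence there are at most $(N+1)^{\min\{N,\mathfrak s\}}$ distinct sets $K_J$. By Sauer's lemma, our $\gamma$ suffices for both applications.

Let $\mathcal E$ be the event that both conclusions hold. It has probability at least $1-\delta/4$.

**Theorem 5.2.** *Strategy 1 is $\delta$-weakly optimal, whatever the scout.*

*Proof.* On $\mathcal E$ we have $h^*\in V$, because $R(h^*)\le R(h')$ for all $h'$. Also, (2) implies $L(h,g;h')=\mathbb E\varphi\ge0$. The output holds off $h^*$ with conditional probability at least $1-1/N$. The total failure probability is at most $\delta/4+\delta/2$. ∎

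We now bound the rejection mass. Put

$$\bar r=r(50\gamma),\qquad\zeta=\nu\big(\{f\eta<0\}\cap DIS(\mathcal B(h^*,\bar r))\big).$$

Thus $\zeta$ is the part of the scout's excess risk over the Bayes classifier that is incurred where good hypotheses disagree.

Call $(h,g)$ *safe* against $h'$ if either $g$ vanishes on $\{h\ne h'\}$ or

$$L(h,g;h')\ge5\sqrt{\gamma(q+\gamma)},\qquad\text{where }q=\mathbb E[g\,\mathbb I(h\ne h')].\tag{3}$$

In the next three lemmas we assume that $\mathcal E$ holds and that the problem is $(\theta,\Lambda)$-regular on $\mathcal B(h^*,\bar r)$.

**Lemma 5.3.**

*(a) For $h\in V$ and $h'\in\mathcal H$, we have $R(h)-R(h')\le5\sqrt{\gamma(\rho(h,h')+\gamma)}$. Moreover, $V\subseteq\mathcal B(h^*,\bar r)$.*

*(b) A menu entry that is safe against $h'$ holds off $h'$.*

*(c) $\Pr\{D_i\le v\}\le2\theta v$ for all $v>0$, and $\mathbb E[1-g_{i,t}]\le2\theta t\ln(em)$.*

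*Proof.* If $\hat q\le2q+\gamma$, then

$$2\big(\sqrt{\gamma\hat q}+\gamma\big)\le(2\sqrt2+2)\sqrt{\gamma(q+\gamma)}\le5\sqrt{\gamma(q+\gamma)}.\tag{4}$$

Together with Theorem 5.1, this gives (b) and the inequality in (a). If $h\in V$ and $\rho(h,h^*)\ge\gamma$, that inequality yields $e(h)\le\sqrt{50\gamma\rho(h,h^*)}$, so $\rho(h,h^*)\le\bar r$. If $\rho(h,h^*)<\gamma$, the same conclusion is immediate.

For (c), the bound $\rho\le2(\hat\rho+\gamma)$ shows that $\{D_i\le v\}\subseteq DIS(\mathcal B(h_i,2v))$. Since $t\ge1/m$,

$$\mathbb E\min\{1,t/D_i\}\le\int_0^1\min\{1,2\theta t/v\}\,dv\le2\theta t\ln(em).\qquad∎$$

For $\kappa\ge0$ define

$$w(\kappa)=160^2\big(\Lambda^2\gamma+\Lambda(\kappa+\zeta)\big),\qquad t(\kappa)=320\Lambda\sqrt{\gamma\bar r}+2w(\kappa).$$

The next lemma shows that partial rejection deals with all distant rivals, even after a set $K$ has been rejected outright.

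**Lemma 5.4.** *Fix $i$ and $K\subseteq\mathcal X$. Let $\kappa=\nu(K\cap\{\eta h_i>0\})$, let $t\ge t(\kappa)$, and let $g=g_{i,t}\,\mathbb I_{\mathcal X\setminus K}$. For $h'\in V$ write*

$$A^\pm=\{h_i\ne h',\ \pm\eta h_i>0\},\qquad z=\rho(h_i,h')+\gamma.$$

*(a) If $z\ge w(\kappa)$, then $(h_i,g)$ is safe against $h'$, and $\nu(A^+)>\kappa$.*

*(b) If $z<w(\kappa)$, then $g=0$ on $\{h_i\ne h',\,f\ne h_i\}$, and $L(h_i,g;h')\ge\nu(A^+\setminus K)-\zeta$.*

*Proof.* Let $\lambda=\min\{1,t/(2z)\}$. On $\{h_i\ne h'\}$ we have $D_i\le2z$, so $g\le1-\lambda$ at those of its points where $f\ne h_i$.

Outside $\{f\eta<0\}$, the scout agrees with $h_i$ on $A^+$ and contradicts it on $A^-$. The exceptional points carry signal at most $\zeta$. Therefore

$$L(h_i,g;h')=\int_{A^+}g\,d\nu-\int_{A^-}g\,d\nu\ \ge\ \nu(A^+\setminus K)-(1-\lambda)\nu(A^-)-\zeta.\tag{5}$$

If $z<w(\kappa)$, then $\lambda=1$, which proves (b).

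Suppose $z\ge w(\kappa)$. Then $\sqrt{\gamma z}\le z/(160\Lambda)$ and $\kappa+\zeta\le z/(16\Lambda)$. By (1) and Lemma 5.3(a),

$$\nu(A^+)+\nu(A^-)\ge\frac z{2\Lambda},\qquad|\nu(A^+)-\nu(A^-)|=|R(h')-R(h_i)|\le5\sqrt{\gamma z}.$$

So $\nu(A^+)$ and $\nu(A^-)$ are both at least $z/(8\Lambda)$, which exceeds $\kappa$. Now (5) gives

$$L(h_i,g;h')\ge\frac{\min\{z,t/2\}}{8\Lambda}-5\sqrt{\gamma z}-\kappa-\zeta.$$

Both $z/(8\Lambda)$ and $t/(16\Lambda)$ are at least $10\sqrt{\gamma z}+\kappa+\zeta$. For the second, use $t\ge t(\kappa)$ and $z\le2\bar r+\gamma\le4\bar r$. The lead is thus at least $5\sqrt{\gamma z}$, and (3) follows because $q+\gamma\le z$. ∎

**Lemma 5.5.** *Some admissible menu has all its rejection masses at most*

$$C\theta\ln m\,\Big(\Lambda\sqrt{\gamma\bar r}+N^2\theta\Lambda^3(\gamma+\zeta)\Big).$$

*If $|\eta|\ge1/\Lambda$ almost everywhere, $N^2$ can be replaced by $N$.*

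*Proof.* In each case below we determine a value $\kappa$ and take $t\in[t(\kappa),2t(\kappa)]$ from the grid. If $t(\kappa)>1$, the estimates below make the claimed bound at least $1$, and the Type 0 menu suffices. Write $w_0=w(0)$.

*Case 1: $a\ge4w_0$.* Take $K=\emptyset$, so that $\kappa=0$. For $h'\in V$, at most one index $i$ has $\hat\rho(h',h_i)<a/2$. Every other index satisfies

$$\rho(h',h_i)+\gamma\ge\hat\rho(h',h_i)/2\ge w_0.$$

By Lemmas 5.4(a) and 5.3(b), the Type I menu is admissible. Lemma 5.3(c) bounds its rejection masses.

*Case 2: $a<4w_0$.* Lemma 5.3(c) gives $\Pr(K_\emptyset)\le10N\theta w_0$. By the definition of $a$, every $h'\in V$ coincides outside $K_\emptyset$ with some $h_j$. Put

$$A_j^+=\{h_j\ne h_1,\ \eta h_1>0\},\qquad\kappa_J=\nu(K_J\cap\{\eta h_1>0\}).$$

Start from $J=\emptyset$. As long as some $j\notin J$ satisfies

$$\nu(A_j^+\setminus K_J)<5\sqrt{\gamma\,w(\kappa_J)}+\zeta,\tag{6}$$

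add one such index to $J$. Let $J$ and $\kappa=\kappa_J$ be the final values.

There are at most $N$ steps, and each increases $\kappa_J$ by the left side of (6). Hence

$$\kappa\le10N\theta w_0+N\zeta+5N\sqrt{\gamma w_0+160^2\Lambda\gamma\kappa}\le CN\theta w_0+CN^2\Lambda\gamma+\kappa/2.$$

It follows that $w(\kappa)\le CN^2\theta\Lambda^3(\gamma+\zeta)$.

We check that the Type II entry with this $J$ is safe against every $h'\in V$. Lemma 5.4(a) covers the case $z\ge w(\kappa)$. Otherwise, let $h'$ coincide with $h_j$ outside $K_\emptyset$.

- If $j\in J$, then $\{h'\ne h_1\}\subseteq K_J$, where $g$ vanishes.
- If $j\notin J$, then (6) fails. By Lemma 5.4(b), the lead is at least $5\sqrt{\gamma w(\kappa)}\ge5\sqrt{\gamma z}$, which gives (3).

So the menu is admissible.

For $j\in J$ we have $A_j^+\subseteq K_J$, so $\nu(A_j^+)\le\kappa$. Lemma 5.4(a) then forces $\rho(h_j,h_1)<w(\kappa)$. Consequently $\Pr(K_J)\le10N\theta w_0+\theta w(\kappa)$. Adding the bound of Lemma 5.3(c) proves the first claim.

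Now suppose $|\eta|\ge1/\Lambda$, and replace the right side of (6) by $200\Lambda\gamma+2\zeta$. Then $\kappa\le CN\theta w_0$, which saves a factor $N$. Only the subcase $j\notin J$ needs a new argument. There $b=\nu(A_j^+\setminus K_J)$ is at least $200\Lambda\gamma+2\zeta$. By Lemma 5.4(b), the accepted part of $\{h_1\ne h'\}$ lies in $\{f=h_1\}\setminus K_J$, so it has signal at most $b+\zeta$. Thus $q+\gamma\le\Lambda(b+\zeta)+\gamma\le2\Lambda b$. The lead is at least $b/2\ge5\sqrt{2\Lambda\gamma b}$, and (3) holds. ∎

**Theorem 5.6.** *Suppose the problem is $(\theta,\Lambda)$-regular on $\mathcal B(h^*,\bar r)$. With probability at least $1-\delta$, the rejection mass of Strategy 1 is at most*

$$C\theta\,\min\left\{\bar r,\ \ \ln m\left(\Lambda\sqrt{\gamma\bar r}+\frac{\theta\Lambda^3(\gamma+\zeta)}{\delta^2}\right)\right\}.$$

*If $|\eta|\ge1/\Lambda$ almost everywhere, $\delta^2$ can be replaced by $\delta$.*

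*Proof.* Work on $\mathcal E$. If some admissible menu has all its rejection masses at most $b$, then by Theorem 5.1 those of the chosen menu are at most $4b+3\gamma$. Apply this to the Type 0 menu, for which $b=\theta\bar r$, and to the menu of Lemma 5.5. ∎

**Remark 5.7 (hard selection).** Suppose we know a countable partition of $\mathcal X$ into cells of probability at most $m^{-3}$, as we do when the density has a known bound. Draw one mark $U$ per cell, and replace each $g$ by $\mathbb I(U<g)$ before certification. The output is now $\{0,1\}$-valued, and the proof of Theorem 5.2 still applies to every distribution.

Theorem 5.6 also persists. We may assume $\gamma\le1$. For a fixed entry and rival, Hoeffding's inequality shows that the lead, $q$ and the rejection mass each move by more than $1/m$ with probability at most $2e^{-m/2}$. Take a union bound over the menu of Lemma 5.5 and a $1/m$-net of $\mathcal H$, which has size at most $(Cm)^d$ [10]. With probability at least $1-\delta/4$, all these changes are at most $3/m\le\gamma/10$. The slack in (4) absorbs them.

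## 6 Lower bounds

The first result applies to each class and each distribution, with no regularity assumption.

**Theorem 6.1.** *Let $u=1/(1000m)$ and suppose $r(u)>16u$. Then:*

*(a) $W_m(P)\ge\frac13\sqrt{u\,r(u)}$.*

*(b) $\Pi_m(P)\ge\frac12r(u)$.*

*(c) If $h^*$ is a Bayes classifier, then $W_m(P)\ge\frac12r(u)$.*

*Proof.* Take any $h_0$ with $\rho_0=\rho(h_0,h^*)>16u$ and $e(h_0)\le\sqrt{u\rho_0}$. It suffices to prove the bounds with $\rho_0$ in place of $r(u)$. Put

$$A=\{h_0\ne h^*\},\qquad s=2\sqrt{u/\rho_0}<\tfrac12,\qquad\varphi=\ell_{h^*}-\ell_{h_0}=y\,h_0\,\mathbb I_A.$$

Define measures $M^\pm=(1\pm s\varphi)P$. Let $Q^\pm$ be their normalizations, with risk minimizers $h^\pm$. Leads under $M^\pm$ are computed by replacing $\eta$ with $\eta^\pm=\eta\pm s\,h_0\mathbb I_A$. Since $e(h_0)\le s\rho_0/2$,

$$M^+\ell_{h^+}+M^-\ell_{h^-}\le M^+\ell_{h_0}+M^-\ell_{h^*}\le2R(h^*)-s\rho_0/2.\tag{7}$$

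We have $\chi^2(Q^\pm\|P)\le4s^2\rho_0=16u$. So the law of the sample under either $Q^\pm$ is within total variation $\frac12\sqrt{e^{16um}-1}<1/12$ of its law under $P$. Under $P$, the learner's output therefore meets its guarantee for both $(Q^+,h^+)$ and $(Q^-,h^-)$ with probability at least $1-2(\delta+1/12)\ge7/12$. Fix such an output $(h,g)$, with rejection mass $b$.

(a) Weak optimality gives $M^\pm(\ell_h-\ell_{h^\pm})\le M^\pm\big((1-g)(\ell_h-\ell_{h^\pm})\big)$. Add these two inequalities and use (7) together with $M^++M^-=2P$:

$$2e(h)+\frac{s\rho_0}2\le\mathbb E\Big[(1-g)(|\eta|+s)\big(\mathbb I(h\ne h^+)+\mathbb I(h\ne h^-)\big)\Big].\tag{8}$$

The right side is at most $3b$, and $s\rho_0/2=\sqrt{u\rho_0}$.

(b) Expanding the left side of (7) gives

$$e(h^+)+e(h^-)+s\rho_0/2\le s\Pr\big(A\cap\{h^+\ne h^-\}\big).\tag{9}$$

Thus $\rho(h^+,h^-)\ge\rho_0/2$. An output that agrees with both hypotheses rejects almost all of $\{h^+\ne h^-\}$.

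(c) Multiplying labels and predictions by $h^*$, we may assume $h^*\equiv1$ and $\eta\ge0$. Then $\eta^\pm=\eta\mp s\mathbb I_A$, and we can choose $h^-=h^*$. Weak optimality under $Q^-$ forces $g=0$ almost everywhere on $A\cap\{h=-1\}$. Weak optimality under $Q^+$ then gives

$$0\le\mathbb E[g\,\eta^+\mathbb I(h=-1)]\le\mathbb E[g\,\eta^+\mathbb I(h^+=-1)]\le\mathbb E[\eta^+\mathbb I(h^+=-1)]+sb,$$

where the last step uses $\eta^+\ge-s$. Since $h^+$ is a minimizer, the last expectation is at most $\mathbb E[\eta^+\mathbb I_A]\le-s\rho_0/2$. Hence $b\ge\rho_0/2$. ∎

Part (c) also explains why the scout's error must enter Theorem 5.6. Let $\mathcal H$ consist of the two constants, with a uniform marginal on $n>12m^2$ points. If the labels are fair coin flips, the proof shows that any $\delta$-weakly optimal learner rejects at least half the mass with probability at least $7/12$. Labelling by a uniformly random function changes the law of the sample by at most $m^2/n$. So for each learner, some noise-free labelling forces it to reject half the mass with probability above $1/2$.

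Next we show that the cascade of Section 4 is real, and that the dependence on $\delta$ cannot be logarithmic.

**Theorem 6.2.** *For every integer $1\le n\le4m$ there is a problem with $|\eta|=1$, $\mathfrak s\le2$, $\theta\le2$ and $\rho$-diameter $n/(4m)$, in which all hypotheses have equal risk. If $n+1\le1/(4\delta)$, then $W_m(P)\ge n/(8m)$ for this problem.*

*Proof.* Let $p=1/(8m)$ and $\mathcal X=\{o,a_1,b_1,\dots,a_n,b_n\}$. The distribution $P$ puts mass $p$ on each $(a_j,+1)$ and each $(b_j,-1)$, and the rest on $(o,+1)$. For $0\le k\le n$, let $h_k$ equal $-1$ exactly on $\{a_j,b_j:j\le k\}$. This is a class of thresholds, each of risk $np$, and it has the stated parameters.

Define $Q_k$ by adding mass $2p$ at each of $(a_k,-1)$ and $(b_{k+1},+1)$, omitting a point that does not exist, and normalizing. Its unique risk minimizer is $h_k$. Also, $P^m\le(1+4p)^mQ_k^m\le\sqrt e\,Q_k^m$. Under $P$, the output is therefore weakly optimal for all $n+1$ distributions $Q_k$ with probability at least $1-(n+1)\sqrt e\,\delta>1/2$.

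Let $(h_i,g)$ be such an output. For $k>i$, weak optimality under $Q_k$ says

$$\sum_{i<j\le k}\big(g(a_j)-g(b_j)\big)\ge2g(a_k).$$

Induction on $k$ gives $g(a_k)=0$ for all $k>i$. For $k<i$, it says

$$\sum_{k<j\le i}\big(g(b_j)-g(a_j)\big)\ge2g(b_{k+1}).$$

Downward induction gives $g(b_j)=0$ for all $j\le i$. The rejection mass is at least $np$. ∎

## 7 The optimal rates

**Corollary 7.1 (geometric mean law).** *Fix $\mathcal H$, $P$ and $\delta$. Suppose the problem is regular on $\mathcal H$, or on a ball around $h^*$ of radius greater than $\lim_{u\downarrow0}r(u)$. For large $m$, with constants depending on the problem and on $\delta$,*

$$c\,r\!\left(\frac cm\right)-\frac Cm\ \le\ \Pi_m(P)\ \le\ C\,r\!\left(\frac{C\ln m}m\right),$$

$$c\sqrt{\frac{r(c/m)}m}-\frac Cm\ \le\ W_m(P)\ \le\ C(\ln m)^{3/2}\sqrt{\frac{r(C\ln m/m)}m}.$$

*Proof.* The lower bounds follow from Theorem 6.1, with the term $C/m$ covering the case $r(u)\le16u$. The Type 0 rule is pointwise competitive and gives the upper bound on $\Pi_m$. For $W_m$, run Strategy 1 with the scout fixed to be the Bayes classifier of $P$. This learner is weakly optimal for all distributions by Theorem 5.2, and Theorem 5.6 applies with $\zeta=0$. ∎

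The first two rows of the table are the cases $r(u)\asymp1$ and $r(u)\asymp u^{\beta/(2-\beta)}$. A single learner attains these rates when the noise is bounded and the Bayes classifier lies in a known VC class. Empirical risk minimization over that class is then a scout with $\zeta=O(\ln m/m)$ [11].

The dependence on confidence is also sharp in the worst case.

**Corollary 7.2.** *Let $1/m\le v\le1$. Among problems with $|\eta|=1$, $\mathfrak s\le2$, $\theta\le2$ and diameter at most $v$, the largest value of $W_m(P)$ is, up to powers of $\ln(m/\delta)$,*

$$\min\left\{v,\ \sqrt{\frac vm}+\frac1{\delta m}\right\}.$$

*Proof.* The upper bound is Theorem 5.6, with $\zeta=0$, $d\le\mathfrak s\le2$ and $\bar r\le\max\{v,50\gamma\}$. For the lower bound, use two of the problems in Theorem 6.2. With $n=\lfloor4mv\rfloor$, Theorem 6.1(a) gives $c\sqrt{v/m}$. With $n=\min\{\lfloor4mv\rfloor,\lfloor1/(4\delta)\rfloor-1\}$, Theorem 6.2 gives $c\min\{v,1/(\delta m)\}$. ∎

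Finally we consider linear classifiers whose excess risk grows quadratically, the usual setting of cube root asymptotics [12]. The notation $\tilde\Theta$ hides powers of $\ln m$. Constants may now depend on the problem and on $\delta$.

**Theorem 7.3.** *Let $\mathcal X\subset\mathbb R^k$ be a convex body, with a marginal density bounded above and away from zero, and let $\eta$ be Lipschitz. Let $\mathcal H$ be the class of halfspaces. Suppose the boundary $\Sigma$ of $h^*$ meets the interior of $\mathcal X$, and that $e(h)\asymp\rho(h,h^*)^2$ on $\mathcal H$. Then $\Pi_m(P)=\tilde\Theta(m^{-1/3})$, and*

$$W_m(P)=\begin{cases}\tilde\Theta(m^{-1/3})&\text{if }\eta\equiv0\text{ on }\Sigma\cap\mathcal X,\\[2pt]\tilde\Theta(m^{-2/3})&\text{otherwise.}\end{cases}$$

*Proof.* Translating $\Sigma$ produces every small value of $\rho(h,h^*)$, so $r(u)\asymp u^{1/3}$.

Choose coordinates $(x',x_k)$ in which $\Sigma=\{x_k=0\}$ and the origin is interior to $\mathcal X$. By compactness of the space of halfspaces restricted to $\mathcal X$, every $h$ close enough to $h^*$ has the same orientation as $h^*$ and a boundary $x_k=b_h(x')$, where $b_h$ is affine with small coefficients.

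Fix a small cylinder around the origin. For two such hypotheses, the volume between their boundaries inside the cylinder is the integral of $|b_h-b_{h'}|$ over its base. This integral is a norm on the coefficients, and the volume between the boundaries in all of $\mathcal X$ is at most a constant times that norm. Hence $\rho(h,h')\asymp\|b_h-b_{h'}\|$ near $h^*$.

It follows that, for small $v$, the set $DIS(\mathcal B(h,v))$ lies in a slab of width $Cv$. So the first inequality of (1) holds near $h^*$. The Type 0 rule uses only this inequality, and with Theorem 6.1(b) it gives $\Pi_m=\tilde\Theta(m^{-1/3})$.

Suppose $\eta\not\equiv0$ on $\Sigma\cap\mathcal X$. By continuity we can place the origin and the cylinder so that $|\eta|\ge c$ on the cylinder. Then $\nu\{h\ne h'\}\ge c\|b_h-b_{h'}\|$, which gives the second inequality of (1). Corollary 7.1 yields $W_m=\tilde\Theta(m^{-2/3})$.

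Suppose instead that $\eta\equiv0$ on $\Sigma\cap\mathcal X$. Every $x\in\mathcal X$ is within $C|x_k|$ of $\Sigma\cap\mathcal X$, as one sees by moving toward a fixed interior point on the other side of $\Sigma$. Therefore $|\eta|\le C\rho(h,h^*)$ on $\{h\ne h^*\}$. For $h$ far from $h^*$ this holds trivially.

In the proof of Theorem 6.1, take $\rho_0\asymp m^{-1/3}$, so that $s\asymp m^{-1/3}$. By (9), $e(h^\pm)\le Cm^{-2/3}$, and hence $\rho(h^\pm,h^*)\le Cm^{-1/3}$. If the output has $\rho(h,h^*)=v$ and rejection mass $b$, then (8) becomes

$$c\,(v^2+m^{-2/3})\le Cb\,(v+m^{-1/3}).$$

Thus $b\ge cm^{-1/3}$. The matching upper bound is $W_m\le\Pi_m$. ∎

For example, take the uniform marginal on $[-1,1]^2$ and

$$\eta(x)=\tfrac12\Big(x_2+\epsilon\big(x_1^2-\tfrac13\big)\Big),$$

with $|\epsilon|$ small. Since $x_1^2-\frac13$ is orthogonal to affine functions on $[-1,1]$, a halfplane near $h^*=\operatorname{sign}x_2$ has excess risk $\frac1{16}\int_{-1}^1b_h^2$, whatever the value of $\epsilon$. The remaining halfplanes have excess risk bounded away from zero.

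These problems share their marginal, their best classifier and their local excess risks. Yet the price is $\tilde\Theta(m^{-1/3})$ for $\epsilon=0$ and $\tilde\Theta(m^{-2/3})$ for each small $\epsilon\ne0$. The learner need not know $\epsilon$. The sign of a quadratic least squares fit $\hat\eta$ is a scout with $\zeta\le\|\hat\eta-\eta\|_2\sqrt{\theta\bar r}$, which is $\tilde O(m^{-2/3})$ in probability.

## 8 Related work

El-Yaniv and Wiener [1] introduced weak optimality as an agnostic counterpart of perfect classification [4]. They obtained rejection mass $\tilde O(B\theta m^{-\beta/2})$ under a Bernstein condition; see also [2]. Gelbhart and El-Yaniv [3] removed that condition, with a bound of order $\theta\,(R(h^*)+\tilde O(d/m))$, which does not vanish when $R(h^*)>0$. All these strategies are pointwise competitive, so Theorem 6.1(b) limits them however their thresholds are tuned. The guarantee in [3] concerns all risk minimizers simultaneously. Ours concerns any one fixed minimizer, as in [1].

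Bousquet and Zhivotovskiy [13] exploit the fact that nearly tied hypotheses are each wrong on about half of their disagreement region. They abstain there, and obtain fast excess risk rates when abstention costs less than a random guess. Their benchmark is the risk of $h^*$ on the whole domain. Here the comparison is made on the accepted region and allows no excess.

Cortes, DeSalvo and Mohri [14] learn the rejector separately from the predictor. Franc, Prusa and Voracek [15] show that the best selector for a given predictor rejects where its conditional risk is largest. The scout is an instance of these ideas.

Several of our tools are standard. Variance-sensitive elimination of hypotheses appears in [7], and the farthest-first choice of $h_1,\dots,h_N$ is due to Gonzalez [8]. Theorem 6.1 uses Le Cam's two-point method. That deterministic labels can be as hard as noisy ones in agnostic learning was shown by Ben-David and Urner [16].

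## 9 Conclusion

Weak optimality can be polynomially cheaper than pointwise competitiveness. On regular problems its price is, up to logarithms, the geometric mean of $1/m$ and the price of agreement. The saving comes from mistakes of good hypotheses that the learner can locate. For bounded disagreement coefficient, it disappears when the best hypothesis is the Bayes classifier.

We have not optimized the dependence on $d$, $\theta$ and $\Lambda$, and the strategy is not computationally efficient. The price also remains to be determined for general misspecified problems that violate (1).

## References

[1] R. El-Yaniv and Y. Wiener. Agnostic selective classification. In *NIPS*, 2011.

[2] Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. *JAIR*, 52, 2015.

[3] R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *JMLR*, 20, 2019.

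[4] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11:1605–1641, 2010.

[5] S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

[6] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

[7] S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. In *NIPS*, 2007.

[8] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[9] O. Bousquet, S. Boucheron, and G. Lugosi. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, LNCS 3176, pages 169–207. Springer, 2004.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[11] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.

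[12] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

[13] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

[14] C. Cortes, G. DeSalvo, and M. Mohri. Learning with rejection. In *ALT*, 2016.

[15] V. Franc, D. Prusa, and V. Voracek. Optimal strategies for reject option classifiers. *JMLR*, 24, 2023.

[16] S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. In *COLT*, 2014.
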